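# Reconfiguration of Squares with a Constant Number of Moves Each: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Horst, Löffler, Ophelders and Peters classified the complexity of reconfiguring equal squares with integer coordinates when each square may slide at most a constant number $k$ of times, either in the plane or in a rectilinear domain that may have holes. The problem is polynomial for unlabeled unit squares and for $k\ge2$ in the plane, and it is NP-hard otherwise. We give a simpler proof of the whole classification. It uses two layouts, in which $k$ determines only the dimensions of one ring of squares or the number of copies of a formula.

## 1 Introduction

In multi-robot motion planning, robots must travel from a starting configuration to a target configuration without colliding. Deciding whether they can is PSPACE-hard for rectangles in a box [8] and for equal squares among obstacles [10], even inside a simple polygon [1].

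A natural restriction is to let each robot move only once [2]. Călinescu, Dumitrescu and Pach [5] showed that this always suffices for identical pebbles on a connected graph. Geft and Halperin [7] showed that the problem is NP-hard for squares with individual targets, and asked whether a few intermediate stops make it tractable.

Van der Horst, Löffler, Ophelders and Peters [9] settled the complexity for every constant number $k$ of moves and every size of square. Their hardness proof consists of four constructions, two from Planar Monotone 3-SAT and two from Hamiltonian Path. Between them, these use variable, clause, wire, corner, split, merge, vertex and directed-edge gadgets. For $k>2$, they add latches and loops that use up the moves of particular squares.

In this paper we prove the same classification with less machinery. In each of our reductions, one square verifies a truth assignment while all other squares stand still. For labeled squares, a single conveyor handles every $k$ by an area argument. For unlabeled squares, each clause needs three squares if $k=1$ and one square if $k\ge2$, and variables and wires are empty hallways. The pigeonhole principle then handles every $k$.

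## 2 Preliminaries

We use the model of [9]. A *configuration* is a set of axis-parallel $\ell\times\ell$ squares, no two of which *overlap*, that is, share interior points. A *move* translates one square along a continuous curve without overlapping any other. We are given a starting and a target configuration of equal size, both with integer corners. A *solution* is a sequence of moves from the first to the second in which each square moves at most $k$ times. The case $k=1$ is called *monotonic*. A *stop* of a square is its position between two of its moves. Stops need not be integral.

In a *labeled* scenario each square has its own target, and in an *unlabeled* one it may end on any target. In a *bounded* scenario the squares must stay in a rectilinear polygonal domain with integer corners, possibly with holes, and they may touch its boundary. In an *unbounded* scenario they may use the whole plane.

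As noted in [9], unbounded instances with $k\ge2$ are always solvable. Fix a labeling, and give each square a parking spot on a vertical line far to the right. A rightmost unparked square can always slide out to the right and reach its spot. Park the starting configuration in this way, and then reverse the schedule that parks the target configuration.

Two lemmas reduce the number of scenarios to consider.

**Lemma 1.** *In any scenario, NP-hardness for side length $1$ implies NP-hardness for every integer side length. NP-hardness for side length $2$ implies it for every integer $\ell\ge2$.*

*Proof.* For the first claim, scale the instance. For the second, let $f(2i)=\ell i$ and $f(2i+1)=\ell i+1$ for integers $i$, and interpolate linearly. Then $f$ is an increasing bijection of $\mathbb R$ with $f(t+2)=f(t)+\ell$. Hence $(x,y)\mapsto(f(x),f(y))$ is a homeomorphism that maps the $2\times2$ squares bijectively to the $\ell\times\ell$ squares, and integer points to integer points. Both it and its inverse map solutions to solutions. ∎

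**Lemma 2.** *Consider a labeled monotonic instance.*

*(a) Suppose its domain is a union of tiles from a grid of $\ell\times\ell$ tiles. On every outside tile that touches the domain, add a square whose target equals its start. The resulting unbounded instance is equivalent to the original.*

*(b) If every square initially overlaps its own target, then removing the labels does not change the set of solutions.*

*Proof.* (a) An added square cannot change position, because it could not return. So the added squares confine the others exactly as the domain did.

(b) Every move ends on a target. As long as each square is on its start or on its own target, every target is overlapped by its owner. The next square to move can therefore only end on its own target. By induction this holds throughout, so finally every target is occupied by its owner. ∎

### Contributions

We prove the following theorem of [9], summarized in Table 1.

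**Theorem 3.** *Fix integers $k,\ell\ge1$. Square reconfiguration is solvable in polynomial time if the scenario is unbounded with $k\ge2$, or unlabeled with $\ell=1$. In every other scenario it is NP-hard.*

| | $k=1$, bounded or unbounded | $k\ge2$, bounded | $k\ge2$, unbounded |
|---|---|---|---|
| labeled, $\ell\ge1$ | NP-hard (Thm. 5) | NP-hard (Thm. 5) | always solvable |
| unlabeled, $\ell=1$ | polynomial (Thm. 6) | polynomial (Thm. 6) | always solvable |
| unlabeled, $\ell\ge2$ | NP-hard (Thm. 8) | NP-hard (Thm. 9) | always solvable |

*Table 1. The scenarios and where they are treated.*

We assume only the NP-hardness of 3-SAT and of Planar Monotone 3-SAT. Several ingredients are known, and we reprove what we need of them.

- The two strips of Section 3, and hence its case $k=1$, are the construction of Geft and Halperin [7]. A square that verifies an assignment appears both there and in [9].
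- The result of Section 4 is from [5]. The same leaf-deletion proof is given in [4].
- Lemma 2(a) is a standard device [6, 7, 9].
- Rotating a loop of squares to use up moves occurs in the edge gadgets of [9]. Squares confined to short tracks occur in [10].

What we add is the conveyor of Section 3 and the reductions of Sections 5 and 6.

## 3 Labeled Reconfiguration

We reduce from 3-SAT with $m$ clauses of three literals each. No planarity is needed. By Lemma 1 we may use unit squares. A square on the cell in column $x$ and row $y$ has position $(x,y)$. The domain consists of two strips in rows $0,1,2$, joined by a conveyor; see Figure 1.

The *variable strip* ends in column $0$. For each variable $v$ it has a gadget of $3m$ consecutive columns whose middle cells are removed, with a full column on either side. Each occurrence of $v$ has a *literal square* that starts in the top row of this gadget, and each occurrence of $\neg v$ has one in the bottom row. Within a row of a gadget, the squares are sorted from left to right by clause number.

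The *clause strip* consists of $2m+1$ full columns. Its $2j$-th column holds the targets of the three literal squares of clause $j$. A *checker* starts in the first column of the variable strip and has its target in the last column of the clause strip. The checker and the literal squares are the $N=3m+1$ *travelers*.

Let $A$ be the total number of cells in the two strips, and put
$$g=kA,\qquad d=kg+N .$$
The clause strip begins in column $d+1$. The *conveyor* is the ring of boundary cells of the rectangle with columns $1,\dots,d$ and rows $-2d,\dots,0$. Its top side, the *belt*, joins the two strips. The first $g+N$ cells of the belt are empty. Every other cell of the conveyor holds a *filler*, whose target lies $(k-1)g$ cells further clockwise. The instance has polynomial size.

```
.1..25.6..#################.1.4.
R##.##.##.#################.2.5R
.4.....3.........oooooooooo.3.6.
##########o###############o#####
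##########o###############o#####
##########ooooooooooooooooo#####
```

*Figure 1. The instance for $(u\vee v\vee\neg w)\wedge(\neg u\vee v\vee w)$, not to scale. The literal squares 1–6 and the checker R start on the left and have their targets on the right. Fillers are marked o, and cells outside the domain #.*

**Lemma 4.** *In any solution, all stops of travelers lie on the belt. A traveler that makes its first move before the checker's first move also makes its last move before the checker's last move.*

*Proof.* The empty area of the domain is always $h=g+A=(k+1)A$. A square that gets horizontal or vertical distance $\delta$ from where its move began has swept a previously empty area of at least $\delta$. Hence $\delta\le h$.

Since $kh<2d$, no traveler ever reaches the bottom side of the conveyor. A stop of a traveler is at most $k-1$ moves from its start, where $x\le0$, and at most $k-1$ moves from its target, where $x\ge d+1$. Since
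$$(k-1)h=kg-A\le d-2,$$
the stop satisfies $3\le x\le d-2$. So it lies on the belt.

Suppose a traveler moves both before the checker's first move and after the checker's last move. In between, it rests only at stops, while the checker goes from its left to its right. So at some moment the two have the same $x$-coordinate in $[3,d-2]$. Both are then on the belt, and they overlap, a contradiction. ∎

**Theorem 5.** *For all $k,\ell\ge1$, labeled bounded square reconfiguration is NP-hard. For $k=1$, so is the labeled unbounded problem.*

*Proof.* Suppose there is a solution. Call a literal square *late* if it has not yet moved when the checker first moves. By Lemma 4, that move crosses the whole variable strip, so each variable gadget has a row without late squares. Hence some assignment makes the literals of all late squares true.

Again by Lemma 4, the checker's last move crosses every clause column, and at that time all literal squares that are not late are on their targets. So each clause has a late square, and the formula is satisfied.

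Conversely, take a satisfying assignment, and order the travelers as follows:

1. the squares of false literals, from right to left;
2. the checker;
3. the squares of true literals, by decreasing clause number, with ties broken from right to left.

If $k=1$, the belt is empty and the travelers can go to their targets in this order. Indeed, each literal square is the rightmost one in its row of its gadget when it leaves. Every traveler passes the variable gadgets ahead of it through the vacated rows of false literals. A traveler in the first two groups passes each clause column through the empty target of a true literal. A traveler in the third group finds all clause columns before its own empty.

If $k\ge2$, the travelers leave the variable strip in the same order and stop in columns $g+N,\dots,g+1$ of the belt. The conveyor now holds a gap of $g$ cells and one contiguous line of squares, with the travelers at its tail. A *round* advances each square of this line by $g$ cells clockwise, from head to tail. Perform $k-2$ rounds, and then one more in which only the fillers advance. The fillers are now on their targets, and the $g$ remaining belt cells ahead of the travelers are empty. With their $k$-th moves, the travelers enter the clause strip in the same order as before.

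The unbounded case follows from Lemma 2(a). ∎

## 4 Unlabeled $1\times1$

Let $G$ be the graph of the cells of the domain, where two cells are adjacent if they share a side. In the unbounded scenario, take the bounding box of all starts and targets as the domain. If coordinates are given in binary, first shrink the gap between any two consecutive corner coordinates to one. This keeps $G$ polynomial in size, and a path through empty cells of the smaller instance lifts to the original.

**Theorem 6.** *For every $k\ge1$, unlabeled reconfiguration of unit squares is solvable in polynomial time.*

*Proof.* No square can leave its component of $G$, so each component must contain equally many starts and targets. We show that one move per square then suffices. Take a spanning tree of a component and a leaf $v$ of that tree.

- If $v$ is both a start and a target, or neither, delete $v$ and recurse.
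- If $v$ is only a target, move the square nearest to $v$ in the tree to $v$. Then delete $v$ and recurse.
- If $v$ is only a start, let $t$ be the target nearest to $v$ in the tree. Recurse with $v$ deleted and $t$ no longer a target. Then move the square on $v$ to $t$.

In the last two cases, the path is empty because we chose a nearest square or target. ∎

## 5 Unlabeled, Big Squares, Monotonic

By Lemma 1 we may take $\ell=2$. From now on, the *position* of a square is its center. A square at $q$ *blocks* the position $p$ if $\|p-q\|_\infty<2$. A square fits in the domain at a fractional position exactly if it fits at every position obtained by rounding the coordinates up or down. So the possible positions can be read off from the integer ones.

We reduce from Planar Monotone 3-SAT, which is NP-hard [3]. Each clause has at most three literals, either all positive or all negative. The formula comes with a crossing-free drawing on a grid of polynomial size. Variables are disjoint segments of the $x$-axis. Clauses are horizontal segments, positive ones above the axis and negative ones below, joined to their variables by vertical legs. By repeating literals, we give every clause exactly three legs.

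**The chain.** Scale the drawing by $100$. The *center* of a clause is the point where it meets its middle leg. Three paths lead from the center to the variables, and we delete the first $30$ units of each. Every variable now forms a tree with its paths. Thicken these trees by $10$ in the $L_\infty$ norm to obtain disjoint simple polygons.

We describe a positive clause with its center as the origin. Negative clauses are mirrored vertically. A clause has three *ports*, which in this section are
$$p_1=(0,0),\qquad p_2=(4,-2),\qquad p_3=(-2,4).$$
The polygons approach the center from the south, the east and the west. Extend them by the rectangles spanned by $p_1$ and $(-10,-20)$, by $p_2$ and $(20,-10)$, and by $p_3$ and $(-20,10)$, respectively. Each port becomes a corner of the polygon of its variable.

The $x$-axis cuts the boundary of the polygon of $v$ into two *lanes*. The upper lane belongs to the literal $v$ and the lower one to $\neg v$. Each lane passes through the ports of all occurrences of its literal. Take a segment of the $x$-axis that extends beyond the polygons on both sides. The *chain* consists of all lanes and the parts of this segment outside the polygons.

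**Observation 7.** *If a path in the chain joins its two ends and avoids at least one port of every clause, then the formula is satisfiable.*

*Proof.* For each variable, choose a lane that the path contains entirely, and make its literal false. An avoided port lies on none of the chosen lanes, so its literal is true. ∎

The domain is the union of all squares centered on the chain, together with the additions described next. Outside these additions, the hallways have width exactly $2$, and a square can only move along the chain.

**The clause gadget.** Add to the domain the squares centered at $(2,0)$, $(0,2)$, $(2,2)$, $(4,0)$ and $(0,4)$; see Figure 2. The new positions form the *room* $[0,2]^2$, which meets the chain only at $p_1$, and two passages. One passage leads from $(2,0)$ via $(4,0)$ to $p_2$, and the other from $(0,2)$ via $(0,4)$ to $p_3$. The gadget contains three squares.

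| square | start | via | target | port it blocks |
|---|---|---|---|---|
| $a$ | $(3,0)$ | $(4,0)$ | $(4,-1)$ | $p_2$, when on its target |
| $b$ | $(0,3)$ | $(0,4)$ | $(-1,4)$ | $p_3$, when on its target |
| $c$ | $(1,1)$ | $(2,1)$ or $(1,2)$ | $(2,2)$ | $p_1$, when on its start |

The lanes bend away from the gadget at the ports, so these squares obstruct a lane only if they block a port on it. We will use the following fact.

> (∗) Squares at $(3,0)$ and $(0,3)$ block all positions of the room except $[0,1]^2$ and the isolated point $(2,2)$.

Indeed, within the room the first blocks the positions with $x>1$ and $y<2$, and the second those with $y>1$ and $x<2$.

```
##..########    ##..########    ############
##..########    ##..########    ############
......######    ...bb.######    ####..######
....bb######    ...bb.######    ####ww######
####bb..####    ####..cc####    ####ww......
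####.cc.####    ####..cc####    ####.RR.....
.....ccaa.##    ..........##    .....RRww.##
.......aa.##    ........aa##    .......ww.##
####..##....    ####..##aa..    ############
####..##....    ####..##....    ############
####..##..##    ####..##..##    ############
####..##..##    ####..##..##    ############
```

*Figure 2. The clause gadget in its starting configuration (left) and target configuration (middle), and the start gadget (right). Each character is a unit cell, and each picture shows $[-5,7]^2$.*

**The start gadget.** Take as origin a point with even coordinates well above the middle of the chain. Add a room $[0,2]^2$ and the positions $(4,0)$ and $(0,4)$ to the domain. Place squares at $(3,0)$ and $(0,3)$ whose targets equal their starts. The *checker* starts at $(1,1)$ and has target $(2,2)$.

One hallway runs west from $(0,0)$ and then down to the left end of the chain. Another runs east from $(2,2)$ and then down to the right end. We choose both ends to have even coordinates. By (∗), the checker can reach its target only by traversing the chain.

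**Theorem 8.** *For $k=1$ and every $\ell\ge2$, unlabeled square reconfiguration is NP-hard, both bounded and unbounded.*

*Proof.* The domain is a union of $2\times2$ tiles whose centers have even coordinates, so Lemma 2(a) applies. Every square, including those added by that lemma, initially overlaps its own target. By Lemma 2, it therefore suffices to analyze the labeled bounded instance.

Suppose there is a solution, and consider the checker's move. Every other square is then on its start or its target. In either position, $a$ blocks $(4,0)$ and $b$ blocks $(0,4)$. So the clause gadgets offer the checker only dead ends, and its route contains a path in the chain from end to end.

Every clause has a blocked port during this move. If $a$ or $b$ has moved, then $p_2$ or $p_3$ is blocked. Otherwise $c$ cannot have reached its target, by (∗), so $p_1$ is blocked. By Observation 7, the formula is satisfiable.

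Conversely, take a satisfying assignment, and choose in each clause the port of a true literal. For $p_1$, do nothing. For $p_2$, move $a$, and then move $c$ via $(2,1)$. For $p_3$, move $b$, and then move $c$ via $(1,2)$. Only the chosen ports are now blocked, so the checker can reach its target along the lanes of the false literals. Finally, in each clause, move those of $a,b,c$ that have not yet moved, in this order. ∎

## 6 Bounded, Big Squares, Multiple Moves

Let $k\ge2$. Draw $k$ copies of the formula side by side, on disjoint sets of variables. Build one chain through all of them as in Section 5, but with the ports
$$p_1=(0,0),\qquad p_2=(3,0),\qquad p_3=(0,3).$$
The checker starts at the left end of the chain and has its target at the right end. There is no start gadget.

The clause gadget is now a single square with start and target $(1,1)$. Its *track* consists of the two segments from $(1,1)$ to $(2,1)$ and from $(1,1)$ to $(1,2)$. The domain is the union of all squares centered on the chain or on a track; see Figure 3.

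```
##..#####
##..#####
....#####
.....####
###cc.###
...cc....
....#....
##..#..##
##..#..##
```

*Figure 3. The clause gadget for $k\ge2$, showing $[-3,6]^2$. The square can slide one unit to the right or one unit up.*

Among the integer positions in $[0,3]^2$, a square fits only at the three ports and at $(1,1)$, $(2,1)$ and $(1,2)$. Hence each clause square is confined to its track, and the checker is confined to the chain. Each track and the chain contain exactly one target, so labels make no difference.

**Theorem 9.** *For all $k,\ell\ge2$, unlabeled bounded square reconfiguration is NP-hard.*

*Proof.* At $(1,1)$, $(2,1)$ and $(1,2)$, a clause square obstructs only the lane through $p_1$, $p_2$ and $p_3$, respectively. Given a satisfying assignment, move each clause square so that it obstructs only the lane of a true literal. Send the checker along the lanes of the false literals, and move the clause squares back. No square moves more than twice.

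Conversely, suppose there is a solution. The $k$ copies lie in disjoint vertical slabs, and the checker has at most $k-1$ stops. So it crosses some copy in a single move. During that move the clause squares stand still, and each blocks a port: $p_2$ if its position has $x>1$, $p_3$ if it has $y>1$, and $p_1$ otherwise. Observation 7, applied to this copy, shows that the formula is satisfiable. Lemma 1 extends the result to all $\ell\ge2$. ∎

This covers the last entry of Table 1 and proves Theorem 3.

## 7 Conclusion

We have obtained the classification of [9] from two layouts, with one short argument each to deal with extra moves. A conveyor forces labeled squares to keep their order, and $k$ copies of a formula force one copy to be checked in a single move. Like those of [9], our domains have holes, so their question about domains without holes is not answered here.
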